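\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\PN}{\hat P_N}

\title{A Short Proof of the Confidence Intervals\\ for Robust Satisficing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust Satisficing (RS) selects a decision whose expected loss exceeds a target as slowly as possible when the distribution moves away from the data. Li, Xu and Zhan (2024) showed that the target yields a two-sided confidence interval for the optimal loss. Their proof rests on the Wasserstein concentration theorem of Fournier and Guillin. We give a complete proof, in about two pages, that quotes no concentration inequality and no theorem of optimal transport. The main step divides each Lipschitz test function by an exponential weight. One Fourier estimate then covers the whole sample space, without partitions or a separate treatment of the tails. The generalization bounds, with and without distribution shift, follow in a few lines. We also show that the printed theorem needs two corrections: the constants must depend on the size of the exponential moment, and dimension two requires a logarithm. Our proof gives the optimal order of that logarithm.
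\end{abstract}

\section{Introduction}

A decision fitted to a sample is usually evaluated under a distribution other than the empirical one, because the sample is finite or because the environment has changed. Robust optimization guards against this discrepancy. In Distributionally Robust Optimization, one minimizes the worst expected loss over a ball around the empirical distribution $\PN$ \citep{EK18}. The Robust Satisficing (RS) model of \citet{LSZ23} replaces the radius of the ball by a target loss $\tau$:
\begin{equation}\label{eq:rs}
\begin{aligned}
k_\tau=\min_{x\in\X,\;k\ge0}\quad & k\\
\text{s.t.}\quad & \E_P[h(x,\xi)]-\tau\le k\,d_W(P,\PN)\quad\text{for all }P\in\mathbb P.
\end{aligned}
\end{equation}
Here $h$ is the loss, $\mathbb P$ is the set of distributions on the sample space, and $d_W$ is the type-1 Wasserstein distance. The optimal value $k_\tau$ is called the fragility.

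The statistical study of this model began with \citet{LXZ24}, whose main result (their Theorem~1) is a finite-sample confidence interval for the optimal loss. They reduce it in a few lines to a tail bound for the distance between $\PN$ and the sampling distribution, which they quote from \citet[Theorem~2]{FG15}. The difficulty lies in that bound. Its proof uses dyadic couplings, Poissonization, de-Poissonization, and a decomposition of $\R^m$ into shells.

Other work simplifies parts of this route. \citet{DF15} and \citet{Lei20} control the fluctuations of the distance by a martingale, which leaves its mean to be estimated. Lei does so with nested partitions inside shells. \citet{BL21} estimate the mean by Fourier series and Gaussian smoothing, for distributions on a cube. \citet{DFM26} replace Poissonization by a sharp Rosenthal inequality and keep the partitions and shells. For RS itself, \citet{LMXZ26} obtain rates of order $N^{-1/2}$, but they assume a bounded sample space, a bounded loss and a finite entropy integral, so their results do not contain the original theorem. This leads us to ask:

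\begin{center}
\emph{Can the RS confidence interval be proved directly, for unbounded data,\\ without decomposing the sample space?}
\end{center}

\subsection{Contributions}

We give such a proof. Beyond elementary integration and probability, it uses only Fourier inversion and Plancherel's identity.

\begin{enumerate}[1)]
\item We move the weight $e^{\|\xi\|/2}$ from the test function to the measure. Every normalized Lipschitz function then lies in a fixed Sobolev ball on $\R^m$, and the smoothing argument of \citet{BL21} applies to the whole space at once. This step is the main simplification.

\item We obtain both the small-deviation and the large-deviation branch of the theorem from one Chernoff bound, applied to the martingale used by \citet{DF15}. We use the RS constraint only at $N$-point distributions, so Kantorovich--Rubinstein duality is not needed.

\item We correct two points in the printed statement and give counterexamples showing that both corrections are necessary.
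\end{enumerate}

\section{Set up}

Let $\xi_1,\dots,\xi_N$ be independent observations from a distribution $P^*$ on a Borel set $\Xi\subseteq\R^m$, and let $\PN=\frac1N\sum_j\delta_{\xi_j}$. The decision space $\X$ is any nonempty set. We write $Pf=\int f\,dP$ and $h_x=h(x,\cdot)$. The quantity to be estimated is
\[
J^*=\inf_{x\in\X}P^*h_x .
\]
In \eqref{eq:rs}, $\mathbb P$ consists of all distributions on $\Xi$ with a finite first moment. The distance $d_W(P,Q)$ is the infimum of $\E\|Y-Z\|$ over couplings $Y\sim P$, $Z\sim Q$, with $\|\cdot\|$ the Euclidean norm.

Let $\mathcal L$ be the set of $1$-Lipschitz functions $f:\R^m\to\R$ with $f(0)=0$, and define
\[
D(P,Q)=\sup_{f\in\mathcal L}\,(Pf-Qf),\qquad D_N=D(P^*,\PN).
\]
The function $D$ is symmetric and satisfies the triangle inequality. Integrating $f(y)-f(z)\le\|y-z\|$ against a coupling shows that $D\le d_W$.

\subsection{Reference Value $\tau$}

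Following \citet{LSZ23} and \citet{LXZ24}, we fix a tolerance $\epsilon\ge0$ and use the target
\[
\tau_\epsilon=(1+\epsilon)\inf_{x\in\X}\PN h_x .
\]
As in the original theorem, it is understood that $\tau_\epsilon$ is finite and that \eqref{eq:rs} has an optimal solution $(\hat x_N,k_{\tau_\epsilon})$.

\subsection{Reformulation}\label{sec:envelope}

The standard reformulation of \eqref{eq:rs} \citep{LSZ23} uses the envelope of \citet{McS34},
\[
h_x^k(y)=\sup_{z\in\Xi}\,\{h_x(z)-k\|z-y\|\},\qquad y\in\R^m .
\]
This is a supremum of $k$-Lipschitz functions. If it is finite at one point, it is therefore finite and $k$-Lipschitz on $\R^m$. On $\Xi$ we have $h_x^k\ge h_x$, with equality when $h_x$ is $k$-Lipschitz.

We need only the easy direction of the reformulation. Let $(x,k)$ be feasible in \eqref{eq:rs} and let $z_1,\dots,z_N\in\Xi$. The constraint at $P=\frac1N\sum_j\delta_{z_j}$, with $z_j$ coupled to $\xi_j$, gives
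\[
\frac1N\sum_{j=1}^N\bigl(h_x(z_j)-k\|z_j-\xi_j\|\bigr)\le\tau .
\]
Taking the supremum over each $z_j$, we find that $h_x^k$ is finite and
\begin{equation}\label{eq:envelope}
\PN h_x^k\le\tau .
\end{equation}

\section{Statistical Properties}

We work under the two assumptions of \citet{LXZ24}.

\begin{assumption}[Light tails]\label{as:tail}
For some $a>1$, the moment $A=\E_{P^*}[\exp(\|\xi\|^a)]$ is finite.
\end{assumption}

\begin{assumption}[Lipschitz loss]\label{as:lip}
For every $x\in\X$, the function $h_x$ is $L$-Lipschitz on $\Xi$.
\end{assumption}

\subsection{Confidence Intervals of Optimal Loss}

The width of the interval is governed by the following increasing bijection of $(0,\infty)$:
\[
\varphi(r)=
\begin{cases}
r^{\max\{m,2\}} & \text{if } r\le1 \text{ and } m\ne2,\\
r^2/\log(e/r) & \text{if } r\le1 \text{ and } m=2,\\
r^a & \text{if } r>1 .
\end{cases}
\]

\begin{theorem}[Confidence intervals of optimal loss]\label{thm:main}
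Let Assumptions \ref{as:tail} and \ref{as:lip} hold. With $c_1=e$ and a constant $c_2>0$ depending only on $a$, $m$ and $A$, the following is true. Given $N\ge1$ and $\beta_N\in(0,1)$, define $r_N$ by
\[
\beta_N=c_1\exp\bigl(-c_2N\varphi(r_N)\bigr).
\]
Then, with probability at least $1-\beta_N$,
\begin{equation}\label{eq:main}
-L\,r_N+\frac{\tau_\epsilon}{1+\epsilon}\;\le\;J^*\;\le\;\E_{P^*}[h(\hat x_N,\xi)]\;\le\;k_{\tau_\epsilon}r_N+\tau_\epsilon .
\end{equation}
If $\sum_N\beta_N<\infty$, then almost surely \eqref{eq:main} holds for all sufficiently large $N$.
\end{theorem}

\begin{remark}\label{rem:corrections}
This is Theorem~1 of \citet{LXZ24} with two changes. First, their constants are said to depend only on $a$ and $m$. The theorem of Fournier and Guillin that they invoke has constants depending also on $A$. Second, their statement uses $\varphi(r)=r^2$ for $r\le1$ when $m=2$, a case that their Proposition~2 excludes. Appendix~\ref{app:corrections} shows that the printed statement is false on both points, and that for fixed confidence our $r_N$ has the best possible order when $m=2$.
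\end{remark}

The deterministic part of the proof is the next lemma. It is the chain of inequalities in Remark~1 of \citet{LXZ24}, with $D$ in place of $d_W$.

\begin{lemma}[Deterministic interval]\label{lem:chain}
Under Assumption~\ref{as:lip}, every $Q\in\mathbb P$ satisfies
\[
-L\,D(Q,\PN)+\frac{\tau_\epsilon}{1+\epsilon}\;\le\;\inf_{x\in\X}Qh_x\;\le\;Qh_{\hat x_N}\;\le\;k_{\tau_\epsilon}D(Q,\PN)+\tau_\epsilon .
\]
\end{lemma}

It remains to show that $D_N\le r_N$ with probability at least $1-\beta_N$. Appendix~\ref{app:key} bounds the mean of $D_N$ and the deviation from the mean, and Appendix~\ref{app:proofs} combines the two bounds.

Table~\ref{tab:routes} compares this argument with the earlier routes to the same tail bound. Each of them cuts the space into shells and then has to account for the random mass of each shell. Here the tails enter the mean estimate only through one variance. Weights have been used for empirical measures before. \citet{HK94} combine a polynomial weight with Gaussian smoothing and obtain a suboptimal Wasserstein rate, and \citet{FM97} study fluctuations in weighted Sobolev spaces. We reach the sharp rate because the weighted test function keeps a square-integrable gradient. The rates for the mean are themselves known; for $m=2$ see \citet{Tal92} and \citet{Yuk92}.

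\begin{table}[ht]
\centering\small
\caption{Routes to the tail bound for unbounded data.}\label{tab:routes}
\begin{tabular}{p{0.21\textwidth}p{0.19\textwidth}p{0.17\textwidth}p{0.31\textwidth}}
\toprule
Route & Small scales & Unbounded space & Deviations\\
\midrule
\citet{FG15} & Dyadic couplings & Shells & Poissonization, de-Poissonization, estimates for shell masses\\
\citet{Lei20} & Nested partitions & Shells & Martingale; the $r^a$ branch needs a further argument\\
\citet{DFM26} & Nested partitions & Shells & Sharp Rosenthal inequality, Lemma~13 of Fournier and Guillin\\
This paper & One smoothing & One weight & One Chernoff bound for a martingale\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Finite-Sample Generalization Error Bound}

The same estimates give the generalization bound of \citet{LXZ24}. Write $R(Q,x)=Qh_x-\inf_{x'}Qh_{x'}$ and $v_N=\varphi^{-1}(1/N)$. Thus $v_N=N^{-1/\max\{m,2\}}$ for $m\ne2$, and $v_N$ has order $\sqrt{(\log N)/N}$ for $m=2$. In statements about expectations, $\hat x_N$ is chosen so that its risk is measurable.

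\begin{corollary}\label{cor:gen}
Under Assumptions \ref{as:tail} and \ref{as:lip}, with probability at least $1-\beta_N$,
\[
R(P^*,\hat x_N)\le\epsilon J^*+(2+\epsilon)L\,r_N .
\]
The same bound holds for $\E[R(P^*,\hat x_N)]$ with $r_N$ replaced by $C\sqrt A\,v_N$, where $C$ depends only on $m$.
\end{corollary}

\section{Guarantees under Distribution Shift}

Lemma~\ref{lem:chain} holds for all $Q$ at once, so the decision may also be evaluated under a distribution $\tilde P\in\mathbb P$ different from $P^*$. This recovers the distribution shift theorem of \citet{LXZ24}. Put $\tilde J=\inf_x\tilde Ph_x$ and $\sigma=d_W(P^*,\tilde P)$.

\begin{corollary}[Distribution shift]\label{cor:shift}
Under Assumptions \ref{as:tail} and \ref{as:lip}, with probability at least $1-\beta_N$,
\begin{gather*}
-L(r_N+\sigma)+\frac{\tau_\epsilon}{1+\epsilon}\le\tilde J\le\tilde Ph_{\hat x_N}\le k_{\tau_\epsilon}(r_N+\sigma)+\tau_\epsilon,\\
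R(\tilde P,\hat x_N)\le\epsilon\tilde J+(2+\epsilon)L(r_N+\sigma).
\end{gather*}
The last bound holds for $\E[R(\tilde P,\hat x_N)]$ with $r_N$ replaced by $C\sqrt A\,v_N$.
\end{corollary}

\section{Conclusions}

The confidence interval for the RS model follows from a Lipschitz envelope, a weighted Fourier estimate and a Chernoff bound. The argument is the same in every dimension. The three rates, for $m=1$, $m=2$ and $m\ge3$, come from evaluating the single integral $\int_{\R^m}e^{-v^2\|t\|^2}(1+\|t\|^2)^{-1}\,dt$.

\begin{thebibliography}{99}\small

\bibitem[Ajtai et~al.(1984)]{AKT84}
M.~Ajtai, J.~Koml\'os and G.~Tusn\'ady. On optimal matchings. \emph{Combinatorica}, 4:259--264, 1984.

\bibitem[Bobkov and Ledoux(2021)]{BL21}
S.~Bobkov and M.~Ledoux. A simple Fourier analytic proof of the AKT optimal matching theorem. \emph{Annals of Applied Probability}, 31, 2021. arXiv:1909.06193.

\bibitem[Dedecker and Fan(2015)]{DF15}
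J.~Dedecker and X.~Fan. Deviation inequalities for separately Lipschitz functionals of iterated random functions. \emph{Stochastic Processes and their Applications}, 125, 2015. See also arXiv:1402.4105.

\bibitem[Dedecker et~al.(2026)]{DFM26}
J.~Dedecker, A.~Fischer and B.~Michel. Concentration of the empirical measure in Wasserstein distance: bounds involving the covering dimension. arXiv:2601.11133, 2026.

\bibitem[Fernandez and M\'el\'eard(1997)]{FM97}
B.~Fernandez and S.~M\'el\'eard. A Hilbertian approach for fluctuations on the McKean--Vlasov model. \emph{Stochastic Processes and their Applications}, 71, 1997.

\bibitem[Fournier and Guillin(2015)]{FG15}
N.~Fournier and A.~Guillin. On the rate of convergence in Wasserstein distance of the empirical measure. \emph{Probability Theory and Related Fields}, 162:707--738, 2015.

\bibitem[Horowitz and Karandikar(1994)]{HK94}
J.~Horowitz and R.~L. Karandikar. Mean rates of convergence of empirical measures in the Wasserstein metric. \emph{Journal of Computational and Applied Mathematics}, 55, 1994.

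\bibitem[Lei(2020)]{Lei20}
J.~Lei. Convergence and concentration of empirical measures under Wasserstein distance in unbounded functional spaces. \emph{Bernoulli}, 26:767--798, 2020.

\bibitem[Li et~al.(2024)]{LXZ24}
Z.~Li, Y.~Xu and R.~Zhan. Statistical properties of robust satisficing. In \emph{International Conference on Machine Learning}, 2024. arXiv:2405.20451.

\bibitem[Li et~al.(2026)]{LMXZ26}
Z.~Li, X.~Mao, Y.~Xu and R.~Zhan. Statistical properties of robust learning under distributional shifts. arXiv:2608.13133, 2026.

\bibitem[Long et~al.(2023)]{LSZ23}
D.~Z. Long, M.~Sim and M.~Zhou. Robust satisficing. \emph{Operations Research}, 71:61--82, 2023.

\bibitem[McShane(1934)]{McS34}
E.~J. McShane. Extension of range of functions. \emph{Bulletin of the American Mathematical Society}, 40:837--842, 1934.

\bibitem[Mohajerin~Esfahani and Kuhn(2018)]{EK18}
P.~Mohajerin~Esfahani and D.~Kuhn. Data-driven distributionally robust optimization using the Wasserstein metric: performance guarantees and tractable reformulations. \emph{Mathematical Programming}, 171:115--166, 2018.

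\bibitem[Talagrand(1992)]{Tal92}
M.~Talagrand. The Ajtai--Koml\'os--Tusn\'ady matching theorem for general measures. In \emph{Probability in Banach Spaces 8}. Birkh\"auser, 1992.

\bibitem[Yukich(1992)]{Yuk92}
J.~E. Yukich. Some generalizations of the Euclidean two-sample matching problem. In \emph{Probability in Banach Spaces 8}. Birkh\"auser, 1992.

\end{thebibliography}

\appendix

\section{Key Propositions}\label{app:key}

Assumption~\ref{as:tail} is in force throughout this appendix. Put $M=eA$. The inequality $s\le1+s^a$ for $s\ge0$ and Jensen's inequality give
\begin{equation}\label{eq:M}
\E\,e^{\|\xi\|}\le M,\qquad \E\|\xi\|\le\log M .
\end{equation}

\begin{proposition}[Mean]\label{prop:mean}
There is a constant $C_m$, depending only on $m$, such that $\E D_N\le C_m\sqrt M\,v$ whenever $N\varphi(v)\ge1$.
\end{proposition}

\begin{proof}
Since $\varphi(1)=1$, the case $v>1$ follows from the case $v=1$, so let $v\le1$. Below, $C$ denotes constants depending only on $m$, and $\F$ is the Fourier transform with kernel $e^{-it\cdot y}$.

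\emph{Weighting.} Let $w(y)=e^{\|y\|/2}$, and let $\nu$ be the finite signed measure $w\cdot(P^*-\PN)$. For $f\in\mathcal L$ put $g=f/w$, so that $P^*f-\PN f=\int g\,d\nu$. The function $g$ is locally Lipschitz, and
\[
|g(y)|\le\|y\|\,e^{-\|y\|/2},\qquad
\|\nabla g(y)\|\le\bigl(1+\|y\|/2\bigr)e^{-\|y\|/2}\le1\quad\text{a.e.}
\]
Hence $g$ is integrable and $1$-Lipschitz, and by Plancherel's identity
\begin{equation}\label{eq:sobolev}
\int(1+\|t\|^2)\,|\F g(t)|^2\,dt=(2\pi)^m\int\bigl(g^2+\|\nabla g\|^2\bigr)\,dy\le C .
\end{equation}

\emph{Smoothing.} Let $g_v(y)=\E\,g(y+vG)$, where $G$ is a standard Gaussian vector. Then $|g-g_v|\le v\sqrt m$, and $\F g_v(t)=e^{-v^2\|t\|^2/2}\F g(t)$ is integrable. Put $\rho(t)=e^{-v^2\|t\|^2}/(1+\|t\|^2)$. Fourier inversion, Fubini's theorem and Cauchy--Schwarz with \eqref{eq:sobolev} give
\[
\int g_v\,d\nu=(2\pi)^{-m}\int\F g(t)\,e^{-v^2\|t\|^2/2}\,\overline{\F\nu(t)}\,dt
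\le C\Bigl(\int|\F\nu|^2\rho\,dt\Bigr)^{1/2}.
\]
The right side does not involve $f$, so
\[
D_N\le v\sqrt m\,\bigl(P^*w+\PN w\bigr)+C\Bigl(\int|\F\nu|^2\rho\,dt\Bigr)^{1/2}.
\]

\emph{Averaging.} By \eqref{eq:M}, $P^*(w^2)\le M$. Since $-\F\nu(t)$ is the centered average of the independent variables $w(\xi_j)e^{-it\cdot\xi_j}$, we have $\E|\F\nu(t)|^2\le M/N$. Jensen's inequality now yields
\[
\E D_N\le C\sqrt M\,\Bigl(v+\Bigl(\frac1N\int\rho\,dt\Bigr)^{1/2}\Bigr).
\]
As $N\varphi(v)\ge1$, it suffices to check that $\int\rho\,dt\le Cv^2/\varphi(v)$. For $m=1$ the integral is at most $\pi$. For $m\ge3$ it is at most $\int e^{-v^2\|t\|^2}\|t\|^{-2}\,dt=Cv^{2-m}$. For $m=2$, substituting $s=\|t\|^2$ and splitting at $s=v^{-2}$ gives
\[
\int\rho\,dt=\pi\int_0^\infty\frac{e^{-v^2s}}{1+s}\,ds\le\pi\log(1+v^{-2})+\pi\le2\pi\log(e/v).\qedhere
\]
\end{proof}

\begin{proposition}[Deviation]\label{prop:dev}
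For every $v>0$, $\;\Pr\{D_N>\E D_N+2M^2v\}\le e^{-N\varphi(v)}$.
\end{proposition}

\begin{proof}
The variable $S=ND_N=\sup_{f\in\mathcal L}\sum_j\bigl(P^*f-f(\xi_j)\bigr)$ is $1$-Lipschitz in each $\xi_j$, and in particular integrable. Let $\E_j$ denote expectation given $\xi_1,\dots,\xi_j$, and let $\Delta_j=\E_jS-\E_{j-1}S$. With $\xi_1,\dots,\xi_{j-1}$ fixed, $\E_jS$ is a $1$-Lipschitz function of $\xi_j$ whose mean is $\E_{j-1}S$. Therefore
\[
\E_{j-1}\Delta_j=0,\qquad|\Delta_j|\le\|\xi_j\|+\E\|\xi\|\le\|\xi_j\|+\log M .
\]

If $v\le1$, take $\lambda=v$. The exponential series gives $e^{\lambda s}\le1+\lambda s+\lambda^2e^{|s|}$, so by \eqref{eq:M}
\[
\E_{j-1}e^{\lambda\Delta_j}\le1+\lambda^2M^2\le e^{M^2\lambda v}.
\]
If $v>1$, take $\lambda=v^{a-1}$. For $s\ge0$ we have $\lambda s\le\lambda v+s^a$, by considering $s\le v$ and $s>v$. Since $\lambda v\ge\lambda\ge1$ and $eA=M$,
\[
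\E_{j-1}e^{\lambda\Delta_j}\le M^\lambda e^{\lambda v}A\le M^{2\lambda v}\le e^{M^2\lambda v}.
\]

In both cases, successive conditioning gives $\E\,e^{\lambda(S-\E S)}\le e^{NM^2\lambda v}$, and $\lambda v\ge\varphi(v)$. By Markov's inequality,
\[
\Pr\{S-\E S>2NM^2v\}\le e^{-NM^2\lambda v}\le e^{-N\varphi(v)}.\qedhere
\]
\end{proof}

\section{Proof of Lemmas and Theorems}\label{app:proofs}

\subsection{Proof of Lemma \ref{lem:chain}}

For each $x$, the envelope $h_x^L$ is an $L$-Lipschitz extension of $h_x$ to $\R^m$. Hence $\PN h_x\le Qh_x+L\,D(Q,\PN)$, and the infimum over $x$ gives the first inequality. The second is immediate. For the third, let $k=k_{\tau_\epsilon}$ and $u=h_{\hat x_N}^k$. By Section~\ref{sec:envelope}, $u$ is $k$-Lipschitz and dominates $h_{\hat x_N}$ on $\Xi$, so \eqref{eq:envelope} gives
\[
Qh_{\hat x_N}\le Qu\le\PN u+k\,D(Q,\PN)\le\tau_\epsilon+k\,D(Q,\PN).\tag*{$\square$}
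\]

\subsection{Proof of Theorem \ref{thm:main}}

Set
\[
K=C_m\sqrt M+2M^2,\qquad q=\max\{m,a,3\},\qquad c_2=K^{-q},\qquad v=r_N/K .
\]
The function $\varphi(r)/r^q$ is nonincreasing; for $m=2$ this holds because $r\log(e/r)$ increases on $(0,1]$. Since $K\ge1$,
\[
N\varphi(v)\ge c_2N\varphi(r_N)=\log(e/\beta_N)\ge1 .
\]
Proposition~\ref{prop:mean} therefore gives $\E D_N+2M^2v\le Kv=r_N$, and Proposition~\ref{prop:dev} gives
\begin{equation}\label{eq:tail}
\Pr\{D_N>r_N\}\le e^{-N\varphi(v)}\le\beta_N .
\end{equation}
When $D_N\le r_N$, Lemma~\ref{lem:chain} with $Q=P^*$ yields \eqref{eq:main}. If $\sum_N\beta_N<\infty$, the Borel--Cantelli lemma shows that almost surely $D_N>r_N$ for only finitely many $N$.\qed

\subsection{Proof of Corollaries \ref{cor:gen} and \ref{cor:shift}}

The constraint in \eqref{eq:rs} at $P=\PN$ gives $\PN h_{\hat x_N}\le\tau_\epsilon$. By Assumption~\ref{as:lip}, $Ph_{\hat x_N}\le\tau_\epsilon+L\,d_W(P,\PN)$ for every $P\in\mathbb P$. So $(\hat x_N,L)$ is feasible and $k_{\tau_\epsilon}\le L$.

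Let $d=D(\tilde P,\PN)$. Lemma~\ref{lem:chain} with $Q=\tilde P$ gives the interval in Corollary~\ref{cor:shift} with $d$ in place of $r_N+\sigma$, and hence
\[
\tilde Ph_{\hat x_N}\le\tau_\epsilon+Ld\le(1+\epsilon)(\tilde J+Ld)+Ld .
\]
Now use $d\le D_N+\sigma$. The probability bounds follow from \eqref{eq:tail}, and the expectation bound follows from Proposition~\ref{prop:mean} with $v=v_N$. Corollary~\ref{cor:gen} is the case $\tilde P=P^*$.\qed

\section{Discussion on the Two Corrections}\label{app:corrections}

This appendix justifies Remark~\ref{rem:corrections}. It is not used in the proofs above. In both examples we suppose that \eqref{eq:main} holds with some constants $c_1,c_2$, and we fix $\beta_N=\beta<\min\{c_1,1/4\}$.

\paragraph{The constants must depend on $A$.}
Suppose they depend only on $a$ and $m$, so that $r_1$ does not depend on $P^*$. Take $N=1$ and a single decision with loss $\|\xi\|$, so $L=1$. Let $P^*$ be uniform on $\{0,z\}$, where $\|z\|>2r_1$. With probability $1/2$ we observe $\xi_1=z$. The left side of \eqref{eq:main} is then $\|z\|-r_1$, which exceeds $J^*=\|z\|/2$. So the interval fails with probability greater than $\beta$.

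\paragraph{Dimension two requires the logarithm.}
We use two classical results. Kantorovich--Rubinstein duality states that $D=d_W$. The theorem of \citet{AKT84} states that, for some $c>0$, the empirical distributions of two independent uniform $N$-samples from $[0,1]^2$ satisfy $d_W(\PN,\PN')\ge c\sqrt{(\log N)/N}$ with probability tending to one.

Let $P^*$ be uniform on $\Xi=[0,1]^2$. Let $\X$ be the set of $1$-Lipschitz functions $x:\Xi\to\R$ with $P^*x=0$, and put $h(x,\xi)=2+x(\xi)$. This loss is positive, and
\[
L=1,\qquad J^*=2,\qquad\inf_x\PN h_x=2-D_N .
\]
Since $\X$ is compact in the uniform norm, an empirical minimizer exists. It is feasible with $k=1$, and by compactness \eqref{eq:rs} has an optimal solution with $k_{\tau_\epsilon}\le1$.

The remainder $r_N$ does not depend on $\epsilon$, so we may take $\epsilon=N^{-1/2}$. Then \eqref{eq:main} implies $2\le r_N+(1+\epsilon)(2-D_N)$, and hence $D_N\le r_N+2N^{-1/2}$. Applying this to two independent samples, we obtain
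\[
\Pr\bigl\{d_W(\PN,\PN')\le2r_N+4N^{-1/2}\bigr\}\ge1-2\beta\ge\tfrac12 .
\]
It follows that $r_N\ge(c/3)\sqrt{(\log N)/N}$ for all large $N$. The printed choice $\varphi(r)=r^2$ gives $r_N=O(N^{-1/2})$ and therefore fails. Theorem~\ref{thm:main} gives $r_N=O\bigl(\sqrt{(\log N)/N}\bigr)$, which matches the lower bound.

\end{document}
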